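\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}

\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{proposition}[theorem]{\underline{Proposition}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\underline{Definition}}

\title{A Short Proof of Strong Consistency for Fr\'echet Means and Riemannian Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the strong law of large numbers for the sample Fr\'echet mean set of an ergodic Markov chain in a proper metric space, the theorem on which Abuqrais and Pigoli base their estimation theory for Riemannian autoregression.
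The Fr\'echet mean set is written as an intersection of compact annuli.
The triangle inequality and the ergodic theorem at two points show that each annulus eventually contains all sample means, and compactness reduces the intersection to finitely many annuli.
The proof uses neither uniform convergence nor convergence of empirical measures.
Strong consistency of both parameter estimators of the autoregressive model follows, with a truncation replacing the Hessian estimates of the original proof.
In particular, no curvature bound is needed once the reference point is the unique Fr\'echet mean.
\end{abstract}

\section{Introduction}
Time series with values in a manifold cannot be averaged or regressed by linear operations, and the Fr\'echet mean is the usual substitute for their expectation.
\citet{AP} use it as the reference point $\mu$ of a Riemannian autoregressive (R-AR) model, in which the logarithms of the observations at $\mu$ follow a linear recursion with coefficient $\phi$.
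Their main theorem (Theorem 4.3 there) states that the sample Fr\'echet means of an ergodic Markov chain in a proper metric space approach the population mean set almost surely.
From it they derive the strong consistency of estimators of $\mu$ and $\phi$ (Theorems 4.4 and 4.6 there).

The proofs of such strong laws that we know take one of three routes.
The first establishes uniform convergence of the sample Fr\'echet function on compact sets, confines the sample means to one such set, and separates the minimum from the values away from the mean set.
This is the route of \citet{BP} and \citet{AP}; a recent concise version, for a unique mean, is \citet[Lemma 3.1]{Pal}.
The second begins with the theorem of \citet{Ziezold} that limit points of sample means are population means.
\citet{Schotz22} obtains this from epi-convergence, and then adds a boundedness estimate and a subsequence argument.
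The third proves that the empirical measures converge and that the mean set is stable under this convergence; see \citet{LL}, \citet{EJ} and, for more general spaces and weaker moment conditions, \citet{Jaffe}.
Each route passes through a limit theorem for random functions or random measures.

Our proof omits that step.
If $f$ is the square root of the Fr\'echet function, then
\[
\abs{d(p,q)-f(p)}\le f(q),
\]
with equality when $p=q$.
The inequality places every mean in an annulus about $p$, and the equality case shows that these annuli cut out exactly the mean set.
The corresponding annulus for the sample depends on just two sample averages.
Since annuli are compact, finitely many of them suffice.
We therefore need no continuity or coercivity lemma, no net or countable dense set, no subsequence, and no separate argument to keep the sample means bounded.

The ingredients have precedents.
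The inequality says that $f$ is a function of the kind introduced by \citet{Katetov}.
It is also the triangle inequality for the Wasserstein distance to Dirac masses, which \citet{LL} use to bound barycentres.
Closest to our description of the mean set is \citet[Proposition 2.2]{Yang}, who characterises Fr\'echet medians by inequalities for all $1$-Lipschitz test functions.
The test functions $\pm d(p,\cdot)$ give the analogue of our annuli, although consistency is proved there through uniform convergence.
The reduction of consistency to finitely many laws of large numbers by compactness goes back to \citet{Wald}.

This article makes two contributions.
The first is the annulus proof of the main theorem, which we have not found in the literature.
The second is a shorter passage from that theorem to the estimator of $\phi$.
It avoids parallel transport, Hessian comparison and a second uniform law of large numbers, and it removes the lower curvature bound assumed by \citet{AP}.
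No result of that paper is used in our proofs.

Section 2 fixes notation and states the ergodic theorem.
Section 3 recalls the model and its estimators.
Section 4 contains the consistency proofs; the main theorem is proved in Subsection \ref{sec:main}, which depends only on Subsection \ref{sec:frechet}.
Section 5 gives concluding remarks, and the appendix identifies $\mu$ as the Fr\'echet mean under the usual geometric conditions.

\section{Geometric and probabilistic preliminaries}

\subsection{Riemannian manifolds}\label{sec:manifolds}
All manifolds are connected, complete and finite-dimensional, and we refer to \citet{Lee} for the standard facts below.
We write $d$ for the distance, $B_p(r)$ and $\overline B_p(r)$ for the open and closed balls about $p$, and $\inj M\in[0,\infty]$ for the global injectivity radius.
A Hadamard manifold is a simply connected manifold of nonpositive sectional curvature; its injectivity radius is infinite.

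By the Hopf--Rinow theorem, closed balls are compact and any two points $p,x$ are joined by a minimising geodesic parametrised by $[0,1]$.
We denote its initial velocity by $\log_px$, making an arbitrary choice if there are several.
In all cases $\norm{\log_px}=d(p,x)$.
The map $(p,x)\mapsto\log_px\in TM$ is continuous on $\{d(p,x)<\inj M\}$, because there it is the inverse of the injective local diffeomorphism $(p,v)\mapsto(p,\exp_pv)$, $\norm v<\inj M$.

\subsection{Fr\'echet functions and the ergodic theorem}\label{sec:frechet}
Let $(M,d)$ be a proper metric space, meaning that its closed bounded subsets are compact.
Such a space is Polish.
For a Borel probability measure $\lambda$ and observations $X_0,X_1,\ldots$ in $M$, the Fr\'echet function and its sample version are
\[
\F(p)=\int_Md^2(x,p)\,\lambda(dx),
\qquad
\F_n(p)=\frac1n\sum_{k=0}^{n-1}d^2(X_k,p).
\]
Their sets of minimisers, $\U$ and $\U_n$, are the Fr\'echet mean set and the sample Fr\'echet mean set.
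If $\F(p_0)<\infty$ for one point $p_0$, then $\F$ is finite everywhere, since $d(x,p)\le d(x,p_0)+d(p_0,p)$.

An invariant probability measure $\lambda$ of a Markov kernel $\mathcal K$ is called ergodic if every bounded measurable $h$ with $\mathcal Kh=h$ $\lambda$-a.s.\ is $\lambda$-a.s.\ constant.
We use two standard forms of Birkhoff's theorem for real random variables; see \citet{BH} and \citet[Chapter 10]{Kallenberg}, respectively.

\begin{theorem}[Ergodic theorem]\label{thm:ergodic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(X_k)_{k\ge0}$ be a Markov chain in a Polish space with ergodic probability measure $\lambda$ and $X_0\sim\lambda$. For each $h\in L^1(\lambda)$, we have $\frac1n\sum_{k=0}^{n-1}h(X_k)\to\int h\,d\lambda$ almost surely.
\item[(b)] Let $(\varepsilon_k)_{k\in\mathbb Z}$ be i.i.d.\ and let $W_k=g(\varepsilon_k,\varepsilon_{k-1},\ldots)$, where $g$ is measurable and $E\abs{W_0}<\infty$. Then $\frac1n\sum_{k=1}^nW_k\to E[W_0]$ almost surely.
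\end{enumerate}
\end{theorem}

\section{Riemannian autoregression}

\subsection{The model and its basic properties}
The following model is due to \citet{AP}.

\begin{definition}[R-AR process]
Let $M$ be a Riemannian manifold, $\mu\in M$ and $\phi\in\mathbb R$.
A process $(X_n)_{n\ge0}$ in $M$ is R-AR$(\mu,\phi)$ if it stays almost surely in $B_\mu(r)$, for some $0<r\le\inj M$, and $Y_n=\log_\mu X_n$ satisfies
\begin{equation}\label{eq:model}
Y_n=\phi Y_{n-1}+\varepsilon_n,\qquad n\ge1.
\end{equation}
Here $E\norm{Y_0}^2<\infty$, and $(\varepsilon_n)_{n\ge1}$ is an i.i.d.\ sequence of centred, non-degenerate, square-integrable vectors in $T_\mu M$, independent of $X_0$.
\end{definition}

We first record the classical facts about a stationary linear autoregression that we need.

\begin{proposition}\label{prop:averages}
Let $(X_n)$ be a stationary R-AR$(\mu,\phi)$ process with $\abs\phi<1$. Then
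\begin{equation}\label{eq:moments}
E[Y_0]=0,\qquad E\norm{Y_0}^2>0,\qquad E\inpr{Y_0}{Y_1}=\phi\,E\norm{Y_0}^2.
\end{equation}
Moreover, for each Borel function $h$ with $E\abs{h(X_0,X_1)}<\infty$,
\begin{equation}\label{eq:pairs}
\frac1n\sum_{k=1}^nh(X_{k-1},X_k)\longrightarrow E[h(X_0,X_1)]\qquad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
Stationarity and \eqref{eq:model} give $(1-\phi)E[Y_0]=0$.
Since $E\inpr{Y_0}{\varepsilon_1}=0$, they also give $(1-\phi^2)E\norm{Y_0}^2=E\norm{\varepsilon_1}^2>0$ and the last identity in \eqref{eq:moments}.

Let $(\tilde\varepsilon_k)_{k\in\mathbb Z}$ be i.i.d.\ copies of $\varepsilon_1$, and put $\tilde Y_k=\sum_{j\ge0}\phi^j\tilde\varepsilon_{k-j}$, a series that converges absolutely almost surely.
The vector $Y_n=\phi^nY_0+\sum_{j<n}\phi^j\varepsilon_{n-j}$ converges in law to $\tilde Y_0$, so $Y_0$ has the law of $\tilde Y_0$.
The sequences $(Y_k)_{k\ge0}$ and $(\tilde Y_k)_{k\ge0}$ obey the same recursion, with noise independent of the initial value, and hence have the same law.
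As $X_k=\exp_\mu Y_k$, Theorem \ref{thm:ergodic}(b) yields \eqref{eq:pairs}.
\end{proof}

The next proposition is the only place where curvature enters.
It is known, and follows from $E[Y_0]=0$ and the uniqueness results of \citet{Sturm} and \citet{Afsari}.
For completeness we give a direct proof.

\begin{proposition}\label{prop:mean}
Let $(X_n)$ be a stationary R-AR$(\mu,\phi)$ process with $\abs\phi<1$ and marginal law $\lambda$.
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $M$ is a Hadamard manifold;
\item[(b)] the sectional curvature of $M$ is at most $K_U$, and $\lambda(B_\mu(r^*))=1$ for some
\[
r^*<\tfrac12\min\bigl\{\inj M,\ \pi/\sqrt{K_U}\bigr\},
\]
where $\pi/\sqrt{K_U}$ means $\infty$ when $K_U\le0$.
\end{enumerate}
Then $\U=\{\mu\}$.
\end{proposition}

\begin{proof}
The proof is given in Appendix \ref{sec:appendix}.
\end{proof}

\subsection{Estimators}
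The reference point is estimated by an arbitrary element $\mu_n$ of $\U_n$, and the coefficient by
\[
\phi_n=\frac{\sum_{k=1}^n\inpr{\log_{\mu_n}X_{k-1}}{\log_{\mu_n}X_k}}{\sum_{k=1}^n\norm{\log_{\mu_n}X_{k-1}}^2}.
\]
We shall see that the denominator is almost surely positive for large $n$.
The proofs are unchanged if $\mu_n$ is computed from $X_1,\ldots,X_n$ instead of $X_0,\ldots,X_{n-1}$.

\section{Asymptotic properties}

\subsection{Strong consistency of the sample Fr\'echet mean set}\label{sec:main}
We now prove the main theorem of \citet{AP}.
The existence of the means comes out of the same argument.

\begin{theorem}[Strong law for Fr\'echet mean sets]\label{thm:main}
Let $(X_n)_{n\ge0}$ be a Markov chain in a proper metric space $(M,d)$, started from an ergodic probability measure $\lambda$ whose Fr\'echet function is finite at some point.
Then $\U$ and $\U_n$ are nonempty and compact, and
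\[
\sup_{q\in\U_n}d(q,\U)\longrightarrow0\qquad\text{a.s.}
\]
The same holds for any random sequence in $M$ such that $\F_n(p)\to\F(p)<\infty$ almost surely for each fixed $p$.
\end{theorem}

\begin{proof}
Put $f=\sqrt{\F}$ and $f_n=\sqrt{\F_n}$.
By Theorem \ref{thm:ergodic}(a), $f_n(p)\to f(p)$ almost surely for each fixed $p$, and we use nothing else about the sequence.
These numbers are the $L^2$ norms of $d(\cdot,p)$ under the empirical law and under $\lambda$.
Since $\abs{d(p,q)-d(x,p)}\le d(x,q)$ for all $x$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:triangle}
\abs{d(p,q)-f(p)}\le f(q),\qquad\abs{d(p,q)-f_n(p)}\le f_n(q).
\end{equation}

For $p\in M$ and $t>\inf f$, consider the annulus
\[
A(p,t)=\{q\in M:\abs{d(p,q)-f(p)}\le t\}.
\]
It is closed and bounded, hence compact.
By \eqref{eq:triangle} it contains the nonempty set $\{f\le t\}$.
Conversely, $q\in A(q,t)$ means that $f(q)\le t$.
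Therefore
\begin{equation}\label{eq:annuli}
\U=\bigcap_{p\in M,\ t>\inf f}A(p,t).
\end{equation}
Any finitely many annuli contain a common set $\{f\le t\}\neq\emptyset$, so $\U$ is nonempty and compact.
The same reasoning for the empirical law applies to $\U_n$.

Fix one annulus $A(p,t)$ and a point $o$ with $f(o)<t$.
Every $q\in\U_n$ has $f_n(q)\le f_n(o)$, so by \eqref{eq:triangle},
\begin{equation}\label{eq:trap}
\sup_{q\in\U_n}\abs{d(p,q)-f(p)}\le f_n(o)+\abs{f_n(p)-f(p)}\longrightarrow f(o)<t\qquad\text{a.s.}
\end{equation}
Thus, almost surely, $\U_n\subset A(p,t)$ for all large $n$.

Let $\varepsilon>0$.
By \eqref{eq:annuli}, the compact sets $A(p,t)\cap\{q:d(q,\U)\ge\varepsilon\}$ have empty intersection, so some finitely many of them do.
Almost surely, $\U_n$ lies in these finitely many nonrandom annuli for all large $n$, and then $d(q,\U)<\varepsilon$ for every $q\in\U_n$.
Taking $\varepsilon=1,\frac12,\frac13,\ldots$ finishes the proof.
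\end{proof}

\subsection{Strong consistency of the R-AR estimators}
The next result contains Theorems 4.4 and 4.6 of \citet{AP}.
It shows that the hypotheses of the former already imply the conclusion of the latter.
The proof uses the usual principle for averages with an estimated parameter, that continuity and an integrable bound are enough; compare \citet[Lemma 4.3]{NM}.

\begin{theorem}\label{thm:estimators}
Let $(X_n)$ be a stationary R-AR$(\mu,\phi)$ process on a complete Riemannian manifold, with $\abs\phi<1$, whose marginal law has $\mu$ as its only Fr\'echet mean. Then
\[
\mu_n\longrightarrow\mu\quad\text{and}\quad\phi_n\longrightarrow\phi\qquad\text{a.s.}
\]
In particular, both limits hold under either condition of Proposition \ref{prop:mean}.
\end{theorem}

\begin{proof}
The manifold is proper and $\F(\mu)=E\norm{Y_0}^2<\infty$.
By \eqref{eq:pairs}, $\F_n(p)\to\F(p)$ almost surely for each $p$.
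Theorem \ref{thm:main} therefore gives $\mu_n\to\mu$ almost surely.

Write $h_p(x,y)=\inpr{\log_px}{\log_py}$ and $D_k=\max\{d(\mu,X_{k-1}),d(\mu,X_k)\}$.
Let $Z_k$ stand for $(X_{k-1},X_k)$ when treating the numerator of $\phi_n$, and for $(X_{k-1},X_{k-1})$ when treating the denominator.
Fix $0<R<\inj M$, and choose $\delta\in(0,1]$ with $R+\delta<\inj M$.
By Subsection \ref{sec:manifolds}, $(p,x,y)\mapsto h_p(x,y)$ is continuous on the compact set $\overline B_\mu(\delta)\times\overline B_\mu(R)^2$.
Hence
\[
\omega_R(p):=\sup_{x,y\in\overline B_\mu(R)}\abs{h_p(x,y)-h_\mu(x,y)}\longrightarrow0\qquad\text{as }p\to\mu.
\]
We always have $\abs{h_p(x,y)}\le d(p,x)\,d(p,y)$.
So, whenever $d(p,\mu)\le\delta$,
\[
\abs{h_p(Z_k)-h_\mu(Z_k)}\le\omega_R(p)+2(1+D_k)^2\,\mathbf 1_{\{D_k>R\}}.
\]
Taking $p=\mu_n$, averaging over $k$ and using \eqref{eq:pairs}, we obtain
\[
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\abs{h_{\mu_n}(Z_k)-h_\mu(Z_k)}
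\le2E\bigl[(1+D_1)^2\,\mathbf 1_{\{D_1>R\}}\bigr]\qquad\text{a.s.}
\]
Let $R$ increase to $\inj M$ along a sequence.
The right-hand side tends to zero by dominated convergence, because $E[D_1^2]<\infty$ and $D_1<\inj M$ almost surely.
Applying \eqref{eq:pairs} to $h_\mu$, we conclude that $\frac1n\sum_{k=1}^nh_{\mu_n}(Z_k)\to E[h_\mu(Z_1)]$ almost surely, for both choices of $Z_k$.
By \eqref{eq:moments},
\[
\phi_n\longrightarrow\frac{E\inpr{Y_0}{Y_1}}{E\norm{Y_0}^2}=\phi\qquad\text{a.s.}\qedhere
\]
\end{proof}

\section{Conclusions}
We have derived the strong law for sample Fr\'echet mean sets from the triangle inequality, the scalar ergodic theorem and the finite intersection property.
For the R-AR model, curvature is needed only to identify $\mu$ as the Fr\'echet mean, and an upper bound suffices for that.

The proof also has a nonasymptotic reading.
Let $A(p_1,t_1),\ldots,A(p_\ell,t_\ell)$ be the annuli selected for a given $\varepsilon$, let $o\in\U$, and put $\eta=\frac12\min_i(t_i-f(o))>0$.
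By the inequality in \eqref{eq:trap}, all sample means are within $\varepsilon$ of $\U$ as soon as $\abs{f_n-f}\le\eta$ at the points $o,p_1,\ldots,p_\ell$.
Deviation bounds for scalar averages therefore pass to the mean set by a union bound.
The compactness argument does not say how $\ell$ and $\eta$ depend on $\varepsilon$, so rates of convergence would require further assumptions.

\appendix
\section{Proof of Proposition \ref{prop:mean}}\label{sec:appendix}
We use the metric comparison theorem \citep[Theorem 11.10]{Lee} in two cases.
If $M$ is a Hadamard manifold, then $\log_\mu\colon M\to T_\mu M$ does not increase the lengths of curves.
If $M$ has sectional curvature at most $1$ and $\inj M\ge\pi$, then the same is true of the map
\[
\Psi(\exp_\mu(tu))=(\cos t,\,u\sin t),\qquad0\le t<\pi,\quad\norm u=1,
\]
from $B_\mu(\pi)$ to the unit sphere of $\mathbb R\times T_\mu M$.
Spherical comparison and the function $\arccos^2$ also underlie the variance inequalities of \citet[Appendix A]{Schotz26}, which build on \citet{Yokota}.

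\begin{proof}
In case (a), comparison and $E[Y_0]=0$ give
\[
\F(p)\ge E\norm{Y_0-\log_\mu p}^2=\F(\mu)+d^2(p,\mu),
\]
which proves the claim.

In case (b), choose a finite $\rho$ with $2r^*<\rho\le\min\{\inj M,\pi/\sqrt{K_U}\}$ and multiply all distances by $\pi/\rho$.
This changes neither the logarithm maps nor the Fr\'echet means.
We may thus assume that the curvature is at most $1$, that $\inj M\ge\pi$, and that $r^*<\pi/2$.
Extend $\Psi$ by the value $(-1,0)$ outside $B_\mu(\pi)$.

Let $p\ne\mu$ and $t=\min\{d(p,\mu),\pi\}$, so that $\Psi(p)=(\cos t,u\sin t)$ for a unit vector $u$.
Let $x\in B_\mu(r^*)$, $y=\log_\mu x$ and $s=\norm y$.
We claim that $d(p,x)$ is at least the spherical distance between $\Psi(p)$ and $\Psi(x)$.
If a minimising geodesic from $p$ to $x$ stays in $B_\mu(\pi)$, this follows from comparison.
Otherwise its length is at least $(\pi-t)+(\pi-s)$, which is the length of a spherical path from $\Psi(p)$ to $\Psi(x)$ through $(-1,0)$.
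Consequently, with $g=\arccos^2$,
\[
d^2(p,x)\ge g\Bigl(\cos t\cos s+\sin t\,\frac{\sin s}{s}\inpr uy\Bigr),
\]
where expressions in $s$ are extended to $s=0$ by continuity.

The function $g$ is convex on $[-1,1]$, since $g'(\cos\theta)=-2\theta/\sin\theta$ and $\theta/\sin\theta$ increases on $[0,\pi)$.
Bounding $g$ below by its tangent line at $\cos s$ gives
\[
d^2(p,x)\ge s^2+2(1-\cos t)\,s\cot s-2\sin t\,\inpr uy.
\]
Now put $x=X_0$ and take expectations.
The last term has mean zero because $E[Y_0]=0$.
The middle term is strictly positive because $0<t\le\pi$ and $0\le s<\pi/2$.
Hence $\F(p)>\F(\mu)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abuqrais and Pigoli(2026)]{AP}
Abuqrais, M. and Pigoli, D. (2026).
Autoregressive processes on Riemannian manifolds.
arXiv:2606.24771.

\bibitem[Afsari(2011)]{Afsari}
Afsari, B. (2011).
Riemannian $L^p$ center of mass: existence, uniqueness, and convexity.
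\emph{Proceedings of the American Mathematical Society}, 139(2):655--673.

\bibitem[Bena{\"\i}m and Hurth(2022)]{BH}
Bena{\"\i}m, M. and Hurth, T. (2022).
\emph{Markov Chains on Metric Spaces}. Springer.

\bibitem[Bhattacharya and Patrangenaru(2003)]{BP}
Bhattacharya, R. and Patrangenaru, V. (2003).
Large sample theory of intrinsic and extrinsic sample means on manifolds.
\emph{The Annals of Statistics}, 31(1):1--29.

\bibitem[Evans and Jaffe(2024)]{EJ}
Evans, S.~N. and Jaffe, A.~Q. (2024).
Limit theorems for Fr\'echet mean sets.
\emph{Bernoulli}, 30(1):419--447.

\bibitem[Jaffe(2024)]{Jaffe}
Jaffe, A.~Q. (2024).
Fr\'echet means in infinite dimensions.
arXiv:2410.17214.

\bibitem[Kallenberg(2002)]{Kallenberg}
Kallenberg, O. (2002).
\emph{Foundations of Modern Probability}, 2nd edition. Springer.

\bibitem[Kat\v{e}tov(1988)]{Katetov}
Kat\v{e}tov, M. (1988).
On universal metric spaces.
In \emph{General Topology and its Relations to Modern Analysis and Algebra VI}, pages 323--330. Heldermann.

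\bibitem[Le~Gouic and Loubes(2017)]{LL}
Le~Gouic, T. and Loubes, J.-M. (2017).
Existence and consistency of Wasserstein barycenters.
\emph{Probability Theory and Related Fields}, 168:901--917.

\bibitem[Lee(2018)]{Lee}
Lee, J.~M. (2018).
\emph{Introduction to Riemannian Manifolds}, 2nd edition. Springer.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.~K. and McFadden, D. (1994).
Large sample estimation and hypothesis testing.
In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier.

\bibitem[Pal(2026)]{Pal}
Pal, S. (2026).
Moving-basepoint central limit theorems and corrected Wald tests on manifolds.
arXiv:2611.39130.

\bibitem[Sch\"otz(2022)]{Schotz22}
Sch\"otz, C. (2022).
Strong laws of large numbers for generalizations of Fr\'echet mean sets.
\emph{Statistics}, 56(1):34--52. Revised version: arXiv:2012.12762.

\bibitem[Sch\"otz(2026)]{Schotz26}
Sch\"otz, C. (2026).
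Weighted power Fr\'echet means in metric spaces with curvature bounded above.
arXiv:2610.00501.

\bibitem[Sturm(2003)]{Sturm}
Sturm, K.-T. (2003).
Probability measures on metric spaces of nonpositive curvature.
\emph{Contemporary Mathematics}, 338:357--390.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{The Annals of Mathematical Statistics}, 20(4):595--601.

\bibitem[Yang(2011)]{Yang}
Yang, L. (2011).
Some properties of Fr\'echet medians in Riemannian manifolds.
arXiv:1110.3899.

\bibitem[Yokota(2016)]{Yokota}
Yokota, T. (2016).
Convex functions and barycenter on CAT(1)-spaces of small radii.
\emph{Journal of the Mathematical Society of Japan}, 68(3):1297--1323.

\bibitem[Ziezold(1977)]{Ziezold}
Ziezold, H. (1977).
On expected figures and a strong law of large numbers for random elements in quasi-metric spaces.
In \emph{Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, volume A, pages 591--602. Reidel.

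\end{thebibliography}

\end{document}
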